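# A Cubic Logarithmic Law for the Dual of a Coercive D.C. Program with a Strict Inequality Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the objective $D$ of the Lemaire–Volle dual of the problem

$$\text{Minimize } g_1(x)-g_2(Ax)\quad\text{for}\quad k_1(x)-k_2(Bx)<0,$$

where the four functions are convex. Take a dual feasible segment along which $g_2^*,k_2^*$ are Lipschitz and the linearized objective is coercive. We prove that the slope of any polygonal line with $N$ sides, inscribed in the graph of $D$ over this segment, has total variation $O(\log^3N)$. A bound independent of $N$ would mean that $D$ is d.c. there. A program in three variables attains the order $\log^3N$, so its dual objective is not d.c. With two constraints, dualized separately, the growth can be a power of $N$.

**Key words:** Strict inequality constraint, Duality, d.c. Optimization, Value function, Lower bound

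## 1. Introduction

The duality of Toland [14] and Singer [13] turns the minimization of a difference of convex functions (d.c. function) into a problem of the same kind. Lemaire and Volle [7, 8] extended it to

$$(\mathcal P):\quad \text{minimize } g_1(x)-g_2(Ax)\quad\text{for}\quad k_1(x)-k_2(Bx)<0 .$$

By [8, Theorem 5.1], the value of $(\mathcal P)$ is the infimum of

$$D(q,s)=\max_{\lambda\ge0}\big(g_2^*(q)+\lambda k_2^*(s)-(g_1+\lambda k_1)^*(A^*q+\lambda B^*s)\big)$$

over all $q$ and all $s$ in $\Delta=\{k_2^*-(k_1+\delta_{\operatorname{dom}g_1})^*\circ B^*<0\}$. As they point out, $\Delta$ is again given by a d.c. constraint. If $D$ were also d.c., the symmetry of the unconstrained theory would be restored, and the dual could be dualized in turn. We show that this fails, and we find the exact order of the failure along segments.

To measure it, write $F[t,u]=(F(u)-F(t))/(u-t)$. For $E=\{t_0<\dots<t_m\}$ set

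$$V(F;E)=\sum_{i=1}^{m-1}\big|F[t_i,t_{i+1}]-F[t_{i-1},t_i]\big| .$$

Let $V_N(F)$ be the supremum of $V(F;E)$ over the sets $E\subset[0,1]$ with at most $N+1$ points. This seminorm is a second-order version of the modulus of variation [3]. It stays bounded in $N$ exactly when $F$ is a difference of two Lipschitz convex functions [12, Section 14]. We prove three results.

- Along every segment satisfying the Lipschitz and coercivity conditions of Section 2, $V_N(D)=O(\log^3N)$. This holds in any locally convex space (Theorem 3.3).
- For one program in $\mathbb R^3$ and one such segment, $V_N(D)$ is at least a positive multiple of $\log^3N$ for all large $N$ (Theorem 5.1).
- With two strict constraints, every $C^{1,19/20}$ function with positive derivative is the restriction of a dual objective to a segment. The growth can then be at least of order $N^{1/20}$ (Theorem 5.2).

The closest earlier results we know concern value functions. Nouiehed, Pang and Razaviyayn [11] prove the d.c. property for copositive quadratic programs with a fixed constraint matrix. Li and Cui [9] represent value functions with a concave-convex objective and jointly convex constraints as diagonals of saddle functions. Neither setting includes the term $\langle Bx,s\rangle$, which rotates the constraint as $s$ moves and is responsible for two of our three logarithms. A related problem for diagonals of separately convex functions is studied in [6].

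Our examples borrow two ideas. One is Afriat's reconstruction of a convex function from supporting data [1]. The other is the Venetian blind construction of geometric measure theory (see [4]). The curve in Section 5.2 is an elementary relative of the rough vertical curves of the Heisenberg group [2, 5].

## 2. Notation and facts on the dual objective

Let $A,B$ be continuous linear operators from a locally convex space $X$ into two locally convex spaces. The functions $g_1,g_2,k_1,k_2$ are proper and convex, and $g_2,k_2$ are lower semicontinuous. Put $X_0=\operatorname{dom}g_1\cap\operatorname{dom}k_1$. As in [8], $0k_1$ means the indicator function $\delta_{\operatorname{dom}k_1}$.

Given an affine path $(q_t,s_t)$, $0\le t\le1$, set

$$\gamma(t)=g_2^*(q_t),\qquad \kappa(t)=k_2^*(s_t),$$

$$f_t(x)=g_1(x)-\langle Ax,q_t\rangle,\qquad \varphi_t(x)=k_1(x)-\langle Bx,s_t\rangle+\kappa(t).$$

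We call this segment *regular* if

1. $s_t\in\Delta$ for every $t$;
2. $\gamma$ and $\kappa$ are finite and Lipschitz;
3. $f_0$ and $f_1$ are bounded below and have bounded sublevel sets.

Fix a regular segment and write $D(t)=D(q_t,s_t)$. The first condition says that $\varphi_t$ is negative somewhere on $X_0$. The multiplier rule for one strict convex inequality [8, Lemma 4.1] therefore gives

$$w(t):=D(t)-\gamma(t)=\inf_{\varphi_t<0}f_t=\max_{\lambda\ge0}\ \inf_{X_0}\,(f_t+\lambda\varphi_t). \tag{1}$$

LEMMA 2.1. *There are a Lipschitz convex function $\Gamma$ and bounded functions $b,c,\lambda$ on $[0,1]$ such that $F=\Gamma-D$ satisfies*

$$F(u)-F(t)\ge\big(b(t)+c(t)\lambda(u)\big)(u-t)\quad\text{for all } t,u. \tag{2}$$

*In particular, $D$ is Lipschitz on the segment.*

*Proof.* By compactness of $[0,1]$, there are $M$ and $\varepsilon>0$ such that each $t$ admits $x\in X_0$ with $f_t(x)\le M$ and $\varphi_t(x)\le-\varepsilon$. Since $f_t\ge\min(f_0,f_1)$, the function $w$ is bounded. A maximizer $\lambda(t)$ in (1) satisfies $\lambda(t)\le(M-w(t))/\varepsilon$, so $\lambda(t)\le\Lambda$ for some constant $\Lambda$.

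Let $(x_n)$ be a minimizing sequence for $f_t$ on $\{\varphi_t<0\}$. It eventually lies in the bounded set $\{\min(f_0,f_1)\le M+1\}$. Along a subsequence,

$$\langle Ax_n,q_1-q_0\rangle\to\alpha(t),\qquad \langle Bx_n,s_1-s_0\rangle\to\beta(t),$$

and $\alpha,\beta$ are bounded functions. From $w(u)\le f_u(x_n)+\lambda(u)(\varphi_u(x_n)-\varphi_t(x_n))$ we get

$$w(u)-w(t)\le-\alpha(t)(u-t)+\lambda(u)\big(\kappa(u)-\kappa(t)-\beta(t)(u-t)\big).$$

Let $\kappa'(t)$ be a one-sided derivative. The quantity $\kappa(u)-\kappa(t)-\kappa'(t)(u-t)$ is nonnegative, so its coefficient $\lambda(u)$ may be raised to $\Lambda$. This yields (2) with $\Gamma=\gamma+\Lambda\kappa$, $b=\alpha+\Lambda\kappa'$ and $c=\beta-\kappa'$. □

## 3. General upper bounds

In this section $F$ is any function satisfying (2). After rescaling, we assume $|b|,|c|,|\lambda|\le1$. The letter $C$ denotes absolute constants.

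Fix $N\ge2$ and nodes $t_0<\dots<t_m$ with $m\le N$, and put $\ell=\lceil\log_2N\rceil$. A subscript $i$ denotes the value at $t_i$. With $F_{ij}=F[t_i,t_j]$ and $p_i=b_i+c_i\lambda_i$, inequality (2) reads

$$p_i+c_i(\lambda_j-\lambda_i)\le F_{ij}\le p_j-c_j(\lambda_j-\lambda_i),\qquad i<j. \tag{3}$$

The distance between these two bounds is

$$\omega_{ij}=p_j-p_i-(c_i+c_j)(\lambda_j-\lambda_i)\ge0 .$$

Set $d_{ij}=|p_j-p_i|+(|c_i|+|c_j|)|\lambda_j-\lambda_i|$. By (3), $F_{ij}$ is within $d_{ij}$ of both $p_i$ and $p_j$. Hence

$$V(F;\{t_0,\dots,t_m\})\le2\sum_i d_{i,i+1}. \tag{4}$$

For a set $J$ of indices, $\sum_J$ denotes summation over the pairs $i<j$ of consecutive elements of $J$, and $\operatorname{var}_Jy=\sum_J|y_j-y_i|$. Suppose that $|\sigma|\le2$ and that $|c_i+c_j-\sigma|\le\eta$ for all these pairs. The increments of $p-\sigma\lambda$ telescope, and $|p-\sigma\lambda|\le4$. Therefore

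$$\sum\nolimits_J\omega_{ij}\le8+\eta\operatorname{var}_J\lambda,\qquad \operatorname{var}_J(p-\sigma\lambda)\le8+2\eta\operatorname{var}_J\lambda. \tag{5}$$

We first treat the case where $c$ is nearly constant.

LEMMA 3.1. *There is an absolute constant $\varepsilon_1\in(0,1)$ with the following property. Let $a=\varepsilon_1/\ell$ and $0<|\bar c|\le1$. If $|c_i-\bar c|\le a|\bar c|$ on $J$, then $\sum_Jd_{ij}\le C\ell$.*

*Proof.* Put $L=|\bar c|\operatorname{var}_J\lambda$ and $e_{ij}=|2F_{ij}-p_i-p_j|$. By (3), $e_{ij}\le\omega_{ij}+2a|\bar c||\lambda_j-\lambda_i|$. Thus (5) gives $\sum_{J'}e_{ij}\le8+4aL$ for every $J'\subset J$.

For $i<j<k$ we have $F_{ik}=\mu F_{ij}+(1-\mu)F_{jk}$ with $0<\mu<1$. So $p_j$ is within $e_{ij}+e_{jk}+e_{ik}$ of $(1-\mu)p_i+\mu p_k$, and

$$|p_j-p_i|+|p_k-p_j|\le|p_k-p_i|+2(e_{ij}+e_{jk}+e_{ik}).$$

Starting from its two extreme elements, we can build $J$ in $\ell$ rounds, each inserting at most one index into each gap. A round increases the variation of $p$ by at most $4(8+4aL)$. Hence $\operatorname{var}_Jp\le C\ell(1+aL)$. Using (5) again,

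$$2L\le\operatorname{var}_Jp+\operatorname{var}_J(p-2\bar c\lambda)\le C\ell+C\varepsilon_1L .$$

For small $\varepsilon_1$ this gives $L\le C\ell$. Finally, $\sum_Jd_{ij}\le\operatorname{var}_Jp+4L\le C\ell$. □

When $c$ alternates between two separated values, no logarithm appears.

LEMMA 3.2. *There is an absolute constant $\varepsilon_2\in(0,1/8]$ with the following property. Let $0<\delta\le2h\le2$, and let $\alpha,\beta\in[-h,h]$ satisfy*

$$|\alpha-\beta|\ge\delta/2,\qquad \max(|\alpha|,|\beta|)\ge h/2.$$

*Suppose that, along $J$, the $c_i$ lie in $[-h,h]$ and are alternately within $\varepsilon_2\delta$ of $\alpha$ and of $\beta$. Then $\sum_Jd_{ij}\le Ch/\delta$.*

*Proof.* Number the elements of $J$ consecutively. Put $L=\operatorname{var}_J\lambda$ and $Y=1+\varepsilon_2\delta L$. Apply (5) to $J$ with $\sigma=\alpha+\beta$, and to its two alternate subsequences with $\sigma=2\alpha$ and $\sigma=2\beta$. On each subsequence, $(\alpha-\beta)\lambda$ is then a difference of two sequences of variation at most $CY$. We obtain

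$$\sum_k\omega_{k,k+1}+\sum_k\omega_{k,k+2}+\delta\sum_k|\lambda_{k+2}-\lambda_k|\le CY. \tag{6}$$

Comparing slopes with the bounds in (3) that involve $c_{k+1}$ gives

$$|F_{k,k+1}-F_{k+1,k+2}|\le\omega_{k,k+1}+\omega_{k+1,k+2}+h|\lambda_{k+2}-\lambda_k| .$$

The slope $F_{k,k+2}$ lies between these two, so the same estimate holds for $|F_{k,k+1}-F_{k,k+2}|$. Comparing the latter slopes with the bounds that involve $c_k$, we find

$$|c_k||\lambda_{k+2}-\lambda_{k+1}|\le2\omega_{k,k+1}+\omega_{k+1,k+2}+\omega_{k,k+2}+h|\lambda_{k+2}-\lambda_k| .$$

For all $k$ of one parity, $|c_k|\ge h/4$. Sum over those $k$, using $|\lambda_{k+1}-\lambda_k|\le|\lambda_{k+2}-\lambda_{k+1}|+|\lambda_{k+2}-\lambda_k|$. This accounts for all increments of $\lambda$ except at most two. By (6),

$$hL\le4h+CY+C(h/\delta)Y\le Ch/\delta+C\varepsilon_2hL .$$

For small $\varepsilon_2$ we get $hL\le Ch/\delta$. The lemma follows from (6) and $d_{ij}\le\omega_{ij}+4h|\lambda_j-\lambda_i|$. □

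We now sort the steps $(i,i+1)$ in (4). On $J=\{i:|c_i|\le1/N\}$, apply (5) with $\sigma=0$ and $\eta=2/N$. It shows that the steps with both ends in $J$ contribute at most $C$.

Every other step satisfies $h/2<\max(|c_i|,|c_{i+1}|)\le h$ for some power of two $h\in(1/N,1]$. There are at most $\ell$ such values of $h$. Fix one, and let $a=\varepsilon_1/\ell$.

Consider first the steps with $|c_{i+1}-c_i|\le ah/8$. Choose an $(ah/8)$-net of $\{h/4\le|c|\le h\}$ with at most $C/a$ points. Each of these steps has both ends in $\{i:|c_i-\bar c|\le a|\bar c|\}$ for some $\bar c$ in the net. By Lemma 3.1, they contribute at most $C\ell/a\le C\ell^2$.

Each remaining step satisfies $\delta/2<|c_{i+1}-c_i|\le\delta$ for some power of two $\delta\in(ah/8,2h]$. For fixed $\delta$, the pairs $(c_i,c_{i+1})$ are covered by at most $Ch/\delta$ squares of side $\varepsilon_2\delta$. The steps belonging to one square are disjoint. Their ends satisfy the hypotheses of Lemma 3.2, with $(\alpha,\beta)$ taken from any one of these steps. The total contribution is therefore at most

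$$C\sum_\delta(h/\delta)^2\le C/a^2\le C\ell^2 .$$

Summing over $h$ gives $V_N(F)\le C\ell^3$. Since $V_N(\Gamma)$ is bounded, Lemma 2.1 leads to the following result.

THEOREM 3.3. *Along every regular segment, $V_N(D)=O(\log^3N)$.*

REMARK. Interpolate $D$ at $O(1/\varepsilon)$ equally spaced nodes and separate the positive and negative jumps of the slope. This shows that, on the segment, $D$ is uniformly within $\varepsilon$ of a difference of two convex functions with Lipschitz constants $O(\log^3(1/\varepsilon))$.

## 4. Finite patterns with large variation

We now construct solutions of (2) on finite sets, with room to spare. For functions $F,p,z$ and a weight $v>0$, put

$$W_v(x,y)=\operatorname{sgn}(y-x)\,\big(z(y)-z(x)+2v(F[x,y]-p(x))\big).$$

The inequalities $W_{v(x)}(x,y)\ge0$ are exactly (2) for

$$\lambda=1-z,\qquad c=1/(2v),\qquad b=p-c\lambda. \tag{7}$$

A *pattern* is a finite nonempty set $E\subset\mathbb R$ of *sites*, each carrying numbers $F(x),p(x),z(x)$, a *radius* $r(x)>0$ and a nonempty compact interval $I(x)\subset(0,\infty)$. For every site $x$ and every $v\in I(x)$ we require

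$$W_v(x,y)\ge r(x)+r(y)\quad\text{for all } y\in E\setminus\{x\}, \tag{8}$$

$$|z(x)|+r(x)\le1,\qquad |z(x)+2vp(x)|+r(x)\le1. \tag{9}$$

Deleting some of the sites leaves a pattern. The radius of a site measures the room available for inserting another pattern there.

LEMMA 4.1. *Let $E$ be a pattern. For each $x\in E$, let $E_x$ be a pattern with data $F_x,p_x,z_x,r_x,I_x$, all of whose intervals lie in $I(x)$. Replace $x$ by the points $\hat x=x+\rho x'$, $x'\in E_x$, with data*

$$\begin{aligned}\hat F(\hat x)&=F(x)+\rho\big(p(x)x'+r(x)F_x(x')\big), & \hat p(\hat x)&=p(x)+r(x)p_x(x'),\\ \hat z(\hat x)&=z(x)+r(x)z_x(x'), & \hat I(\hat x)&=I_x(x').\end{aligned} \tag{10}$$

*Given $\eta\in(0,1)$, for small $\rho>0$ this is a pattern with radii $(1-\eta)r(x)r_x(x')$. Within the copy of $E_x$, the slopes of $\hat F$ are $p(x)+r(x)F_x[\cdot,\cdot]$.*

*Proof.* The slope formula is immediate, and it gives (8) within each copy. The triangle inequality gives (9).

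Suppose that $\hat x,\hat y$ come from different sites $x,y$. As $\rho\to0$, the new quantity $W_v(\hat x,\hat y)$ converges, uniformly for $v\in I_x(x')$, to

$$W_v(x,y)+\operatorname{sgn}(y-x)\big(r(y)z_y(y')-r(x)(z_x(x')+2vp_x(x'))\big). \tag{11}$$

By (8) and (9), this is at least $r(x)r_x(x')+r(y)r_y(y')$. There are only finitely many pairs, so a small $\rho$ works for all of them. □

Let $\psi$ be the 1-periodic sawtooth with $\psi(0)=0$ and $\psi(t)=1/2-t$ on $(0,1)$. All the jumps below are upward, and the value at a jump is the mean of the one-sided limits.

We use the following observation twice. Let $G=H+R$ have one-sided limits on an interval, with $H$ nondecreasing, $|R|\le\tau$ and $R(x)=0$. Suppose that $H$ has half-jump $m$ at $x$, and that $G$ has half-jump at least $r'$ at $y\ne x$. Then

$$\operatorname{sgn}(y-x)(G(y)-G(x))\ge m-\tau+r'. \tag{12}$$

Indeed, for $y>x$ we have $G(y)-r'\ge G(y^-)\ge H(x^+)-\tau=G(x)+m-\tau$. The case $y<x$ is symmetric.

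The next pattern has total radius greater than one when $a>0$ and $n$ is large. The price is that some sites receive shorter intervals. From now on, $\theta=1/20$.

LEMMA 4.2. *Let $I=[l,l+a]\subset[1,2]$ and let $n\ge4$ be an integer. There is a pattern whose intervals lie in $I$ and whose sites are as follows.*

*(i) There are three corners, with interval $I$ and successive values $p=0,\theta,0$. Their radii are equal and have sum*

$$1-\frac{\theta a}{2}-\frac{3\theta a}{2n(n-1)}.$$

*(ii) If $a>0$, there are at most $2n^n$ other sites, divided into levels $j=1,\dots,n$. Those of level $j$ have intervals of length $a(1-j/n)$ and total radius $\theta a(n-2)/n^2$. If $a=0$, there are no other sites.*

*Proof.* On $[-1,1]$, let $p(t)=\theta(1-|t|)$ and let $F$ be a primitive of $p$. Put $m_0=(1-\theta a/2)/3$ and $z=z_0+U+Z$, where

$$z_0(t)=\theta at/2-(l+a/2)p(t),$$

$$U(t)=m_0\big(\operatorname{sgn}(t+1)+\operatorname{sgn}t+\operatorname{sgn}(t-1)\big),\qquad Z(t)=\theta a\sum_{i=1}^n n^{-i-1}\psi(n^it).$$

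The corners are $-1,0,1$, and we assign them level $0$. For $a>0$ and $1\le j\le n$, the sites of level $j$ are the $2n^{j-1}(n-1)$ points of $(-1,1)$ lying in $n^{-j}\mathbb Z\setminus n^{1-j}\mathbb Z$. Their intervals are

$$I(x)=[l+aj/n,\ l+a]\ \text{ if }x<0,\qquad I(x)=[l,\ l+a-aj/n]\ \text{ if }x>0.$$

Put $m_j=\theta an^{-j-1}/2$ for $j\ge1$, and $\tau_j=\theta an^{-j-1}/(2(n-1))$ for $j\ge0$. A site of level $j$ receives the radius $m_j-\tau_j$. These choices give the stated totals.

To check (8), let $x$ have level $j$, let $v\in I(x)$ and put $G=z+vp$.

Suppose first that $x$ and $y$ lie in the same closed half of $[-1,1]$. There $p$ is affine, so $W_v(x,y)=\operatorname{sgn}(y-x)(G(y)-G(x))$. Let $R$ be the part of $Z$ with $i>j$. Then $R(x)=0$ and $|R|\le\tau_j$. The slope of $z_0+vp$ is $\theta(v-l)$ on the left half and $\theta(l+a-v)$ on the right half. Each of the first $j$ terms of $Z$ has slope $-\theta a/n$. By the choice of $I(x)$, the function $G-R$ is nondecreasing on the half in question, and its half-jump at $x$ is $m_j$. Thus (12) gives (8).

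Suppose next that $0$ lies strictly between $x$ and $y$. Then $|U(y)-U(x)|$ equals $2m_0$, plus $m_0$ for each corner among $x,y$. Corners have radius at most $m_0$, and other sites have radius at most $\theta$. Also $|z_0+Z|\le3\theta$ and $2v|F[x,y]-p(x)|\le4\theta$. Hence

$$W_v(x,y)-r(x)-r(y)\ge2m_0-12\theta>0.$$

It remains to check (9). At $x=\pm1$ we have $p=0$ and $|z|+r\le\theta a/2+3m_0=1$. At every other site, both left-hand sides of (9) are at most $m_0+8\theta<1$. □

Repeated insertion now makes the total radius grow like the logarithm of the number of sites.

LEMMA 4.3. *There is $c_1>0$ such that, for every integer $K\ge1$, some pattern with intervals in $[1,2]$ has at most $5^K$ sites and total radius at least $c_1K$.*

*Proof.* Start from a single site with $F=p=z=0$, $r=1$ and $I=[1,2]$. This pattern handles any bounded range of $K$, so assume that $K$ is large and put $n=\lceil K^{1/4}\rceil$.

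Perform $K$ rounds. In each round, insert at every site $x$ the pattern of Lemma 4.2 for the interval $I(x)$. Choose $\eta$ in Lemma 4.1 so that $(1-\eta)^K\ge1/2$. We compute the radii without the factors $1-\eta$ and restore these at the end.

Let $a(x)$ be the length of $I(x)$. Let $M_e(k)=\sum r(x)a(x)^e$, the sum being over the sites present after $k$ rounds. By Lemma 4.2, one round multiplies the contribution to $M_e$ of a site of length $a$ by

$$1-\theta a\left(\frac12+\frac{3}{2n(n-1)}-\frac{n-2}{n^2}\sum_{i=0}^{n-1}\Big(\frac in\Big)^e\right).$$

For $e=1$ this factor lies in $[1-2\theta a/n,\,1]$, and the part due to noncorner sites is at most $\theta a/2$. For $e=2$ the factor is at most $1-\theta a/6$.

In particular $M_1\le1$, so $M_2^2\le M_1M_3\le M_3$. It follows that

$$M_2(k+1)\le M_2(k)-M_2(k)^2/120,$$

whence $M_2(k)\le120/(k+120)$. Therefore

$$M_1(K)\ge1-\frac{2\theta}{n}\sum_{k<K}M_2(k)=1-O\Big(\frac{\log K}{n}\Big).$$

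Let $\nu(x)$ be the number of rounds in which the ancestry of $x$ passes through a noncorner site. Round $k+1$ increases $\sum ra\nu$ by at most $\theta M_2(k)/2$. After $K$ rounds, this sum is $O(\log K)$. So the sites with $\nu>n$ contribute only $O((\log K)/n)$ to $M_1(K)$. Delete them.

For large $K$, the remaining sites satisfy $\sum ra\ge1/2$. By the Cauchy–Schwarz inequality,

$$\sum r\ge\frac{1}{4M_2(K)}\ge\frac K{480}.$$

Restoring the factors $1-\eta$ at most halves this sum. For large $K$, the number of remaining sites is at most

$$\sum_{\nu\le n}\binom K\nu3^{K-\nu}(2n^n)^\nu\le4^K(2n^n)^n\le5^K. \qquad\square$$

Converting radius into variation gains a second logarithm.

THEOREM 4.4. *There is $c_2>0$ such that, for every integer $K\ge1$, some pattern $E$ with intervals in $[1,2]$ has at most $2\cdot15^K$ sites and satisfies $V(F;E)\ge c_2K^2$.*

*Proof.* Fix $v\in[1,2]$. Let $\mathcal C_0(v)$ be the pattern with sites $0,1$ and data $F=p=0$, $z(0)=-1/2$, $z(1)=1/2$, $r=1/2$, $I=\{v\}$. Define $\mathcal C_{k+1}(v)$ by inserting $\mathcal C_k(v)$ at the three corners of the pattern of Lemma 4.2 with $I=\{v\}$. These corners have radius $1/3$.

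By induction, $\mathcal C_k(v)$ has $2\cdot3^k$ sites, and its first and last slopes are zero. The three copies inside $\mathcal C_{k+1}(v)$ therefore begin and end with slopes $0$, $\theta$ and $0$, respectively. Each copy carries one third of the variation of $\mathcal C_k(v)$, and the two passages between copies add at least $2\theta$. So $\mathcal C_K(v)$ has variation at least $2\theta K$.

At each site $x$ of the pattern of Lemma 4.3, insert $\mathcal C_K(v)$ for some $v\in I(x)$. The result has at most $2\cdot15^K$ sites and variation at least $2\theta K\sum r(x)\ge2\theta c_1K^2$. □

## 5. Applications

### 5.1. AN EXTREMAL D.C. PROGRAM IN THREE VARIABLES

The third logarithm comes from using weights of all sizes. On $[0,1]$, take

$$F(t)=t^2/2,\qquad p(t)=t,\qquad z(t)=\sum_{i\ge1}4^{-i}\psi(8^it).$$

Say that $x\in(0,1)$ has level $j$ if $x\in8^{-j}\mathbb Z\setminus8^{1-j}\mathbb Z$, and give it the radius $r(x)=4^{-j}/3$.

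Let $x$ have level $j$. The function $2^{j+1}t+\sum_{i\le j}4^{-i}\psi(8^it)$ is nondecreasing and has half-jump $4^{-j}/2$ at $x$. The rest of the series vanishes at $x$ and is bounded by $4^{-j}/6$. Also $2v(F[x,y]-p(x))=v(y-x)$. For $y\ne x$ of any level, (12) therefore gives

$$W_v(x,y)\ge r(x)+r(y)+\tfrac12v|y-x|\quad\text{whenever } v\ge2^{j+2}. \tag{13}$$

Put $\delta_i=16^{-i}/8$. Keep a point of level $j$ only if, for every $i<j$, it is at distance at least $\delta_i$ from all points of level $i$. This discards at most $\sum_i8^i\cdot2\delta_i8^j\le8^j/4$ of the $7\cdot8^{j-1}$ points of level $j$, so at least $8^j/2$ remain. Two retained points are at least $\delta_i$ apart, where $i$ is the smaller of their levels.

Take the pattern of Theorem 4.4 with $K=j$. Multiply its intervals by $2^{j+2}$, and divide its $F$ and $p$ by $2^{j+2}$. It remains a pattern. Insert it, by the formulas (10), at every retained point $x$ of level $j$. Choose $\rho=\rho_j$ so small that

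$$|\hat x-x|\le\delta_j^2/100,\qquad |\hat F(\hat x)-F(x)|\le\delta_j^2/100 .$$

The copies then occupy disjoint subintervals of $(0,1)$. Let $E$ be their union, and choose $v(\hat x)\in\hat I(\hat x)$ for each $\hat x\in E$.

We claim that $W_{v(\hat x)}(\hat x,\hat y)\ge0$ for all distinct $\hat x,\hat y\in E$. Within one copy, this follows from (8). For points coming from $x\ne y$, with smaller level $i$, we have

$$|\hat F[\hat x,\hat y]-F[x,y]|\le\frac{8\delta_i^2}{100|y-x|}\le\frac{|y-x|}{4}.$$

So $W_v(\hat x,\hat y)$ differs from (11) by at most $v|y-x|/2$. By (9) and (13), the expression (11) is at least $v|y-x|/2$. This proves the claim.

Drop the hats. On $E$ the functions $F,p$ are bounded, $|z|\le1$ and $v\ge1$. Thus (7) gives bounded functions $b,c,\lambda$, with $\lambda\ge0$, that satisfy (2) on $E$. The union $E_K$ of the copies of level at most $K$ has at most $3\cdot120^K$ points, and

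$$V(F;E_K)\ge\sum_{j\le K}\frac{8^j}{2}\cdot\frac{4^{-j}}{3}\cdot2^{-j-2}c_2j^2\ge\frac{c_2}{72}K^3. \tag{14}$$

It remains to realize these data by a program. Consider

$$(\mathcal P_1):\quad\text{minimize } g(x)-x_1^2/2\quad\text{for}\quad x_3-x_2^2/2<0,\qquad x\in\mathbb R^3 .$$

Here $g_1=g$, $k_1(x)=x_3$, $Ax=x_1$, $Bx=x_2$ and $g_2=k_2=(\cdot)^2/2$. Along $q_t=s_t=t$ we have $\varphi_t(x)=x_3-tx_2+t^2/2$. For a large constant $M$, define

$$g(x)=\max\Big\{\|x\|^2-M,\ \sup_{u\in E}\big(-F(u)+ux_1-\lambda(u)\varphi_u(x)\big)\Big\}.$$

This function is finite and convex. We have $\Delta=\mathbb R$, and every segment is regular.

Let $t\in E$. If $\varphi_t(x)<0$, then $g(x)-tx_1\ge-F(t)$. On the other hand, at the point $\xi=(b(t),\,c(t)+t,\,tc(t)+t^2/2)$ we have

$$\varphi_u(\xi)=-c(t)(u-t)+(u-t)^2/2 .$$

By (2) and $\lambda\ge0$, every term of the supremum defining $g(\xi)$ is at most $-F(t)+tb(t)$. The data are bounded, so a single choice of $M$ ensures $g(\xi)-t\xi_1\le-F(t)$ for all $t\in E$.

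Since $\varphi_t(\xi)=0$, decreasing $\xi_3$ slightly gives strictly feasible points. By (1) and the continuity of $g$,

$$D(t,t)=t^2/2-F(t)\quad\text{for all } t\in E.$$

Together with (14) and Theorem 3.3, this proves the following.

THEOREM 5.1. *There are a finite convex function $g\ge\|\cdot\|^2-M$ on $\mathbb R^3$ and constants $c_3,C_3>0$ such that the dual objective of $(\mathcal P_1)$, on the regular segment $\{(t,t):0\le t\le1\}$, satisfies*

$$c_3\log^3N\le V_N(D)\le C_3\log^3N\quad\text{for all large } N.$$

*In particular, $D$ is finite on $\mathbb R^2$ but is not a difference of two finite convex functions on any convex neighbourhood of this segment.*

### 5.2. PROGRAMS WITH TWO STRICT CONSTRAINTS

For a finite coercive convex function $g$ on $\mathbb R^4$, consider

$$(\mathcal P_2):\quad\text{minimize } g(x)\quad\text{for}\quad x_2-x_1^2/2<0,\quad x_4-x_3^2/2<0 .$$

Linearizing each constraint separately (compare [10]) expresses its value as the infimum over $\mathbb R^2$ of

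$$D_2(s_1,s_2)=\inf\{g(x):x_2-s_1x_1+s_1^2/2<0,\ \ x_4-s_2x_3+s_2^2/2<0\}.$$

This is the analogue of (1), now with two multipliers. No polylogarithmic bound holds for it.

THEOREM 5.2. *Let $f:[0,1]\to\mathbb R$ have a positive derivative that is Hölder continuous with exponent $\beta=19/20$. There is a finite coercive convex function $g$ on $\mathbb R^4$ such that $D_2(t,t)=f(t)$ on $[0,1]$. For some such $f$, $\liminf_{N\to\infty} V_N(f)/N^{1/20}>0$.*

*Proof.* Write $|n|=n_1+n_2$ for $n\in\mathbb R_+^2$, and put $r=10^{-3}$. For $0\le k<800$, define

$$T_k(y)=\big(r(1.2k+y_1),\ 10r(1+y_2-y_1)\big),\qquad L_kn=(n_1+n_2,\ n_2/10).$$

Obtain $T_{800+k}$ by exchanging the two coordinates of $T_k$ and adding $(0.98,0.04)$. Obtain $L_{800+k}$ by exchanging the two coordinates of $L_k$. Each $T_k$ maps $[0,1]^2$ into itself, and $|n|\le|L_kn|\le1.1|n|$.

If $k,k'$ belong to the same group of 800 indices, then

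$$\langle L_kn,T_{k'}y'-T_ky\rangle=r\big(1.2(k'-k)|n|+\langle n,y'-y\rangle\big). \tag{15}$$

Images of the square in the second group exceed those in the first by at least $0.02$ in both coordinates. Hence, for all $k\ne k'$ and $y,y'\in[0,1]^2$,

$$\operatorname{sgn}(k'-k)\,\langle L_kn,T_{k'}y'-T_ky\rangle\ge0.2\,r|n|. \tag{16}$$

For each $t\in[0,1]$, fix an expansion $0.k_1k_2\dots$ in base 1600. By compactness, we can choose

$$P(t)\in\bigcap_mT_{k_1}\cdots T_{k_m}[0,1]^2,\qquad n(t)\in\bigcap_mL_{k_1}\cdots L_{k_m}\mathbb R_+^2,\quad |n(t)|=1.$$

Suppose that the expansions of $t$ and $u$ first differ at digit $m+1$. Applying (15) $m$ times and then (16), we get

$$\operatorname{sgn}(u-t)\,\langle n(t),P(u)-P(t)\rangle\ge0.2\cdot1100^{-m-1}\ge\frac{|u-t|^\alpha}{5500},$$

where $\alpha=\log1100/\log1600<\beta$.

Set $Q(t)=P(t)+(1,1)$ and define the bounded vectors

$$\lambda(t)=e^{\mu t}Q(t),\qquad c(t)=e^{-\mu t}f'(t)\,\frac{n(t)}{\langle n(t),Q(t)\rangle}.$$

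All the products $\langle n(t),Q(u)\rangle$ lie in $[1,2]$. Also $|\log(f[t,u]/f'(t))|\le H|u-t|^\beta$ for some constant $H$. With $\delta=|u-t|$, it follows that

$$\operatorname{sgn}(u-t)\log\frac{\langle\lambda(u),c(t)\rangle}{f[t,u]}\ge\mu\delta+\frac{\delta^\alpha}{11000}-H\delta^\beta .$$

Since $\alpha<\beta$, the right side is nonnegative on $(0,1]$ when $\mu$ is large. Then

$$f(u)-f(t)\le\langle\lambda(u),c(t)\rangle(u-t)\quad\text{for all } t,u. \tag{17}$$

Let $\Phi_t(x)\in\mathbb R^2$ be the vector of the two linearized constraints at $s_1=s_2=t$. Put

$$g(x)=\max\Big\{\|x\|^2-M,\ \sup_{u\in[0,1]}\big(f(u)-\langle\lambda(u),\Phi_u(x)\rangle\big)\Big\}.$$

Since $\lambda\ge0$, we have $D_2(t,t)\ge f(t)$. Choose $\xi$ with $(\xi_1,\xi_3)=(t,t)-c(t)$ and $\Phi_t(\xi)=0$. Then $\Phi_u(\xi)\ge(u-t)c(t)$ coordinatewise. By (17), $g(\xi)\le f(t)$ for a large $M$ independent of $t$. Decreasing $\xi_2$ and $\xi_4$ slightly shows that $D_2(t,t)=f(t)$.

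For the last assertion, take $f(t)=M't+f_0(t)$, where

$$f_0(t)=\sum_{i\ge0}2^{-(1+\beta)i}\cos(2\pi2^it).$$

The derivative of $f_0$ is a Weierstrass function with Hölder exponent $\beta$, and $f'>0$ for large $M'$. For $N=2^{k+1}$, only the term $i=k$ survives in the alternating sum, so

$$\sum_{j=0}^{N-1}(-1)^jf_0(j/N)=N2^{-(1+\beta)k}.$$

The alternating sum of the $N$ cyclic second differences is $-4$ times this number. Each jump of the slope is $N$ times a second difference, and the jump at $j=0$ is bounded. Thus $V_N(f)\ge N^{1-\beta}-O(1)$ for these $N$. Since $V_N$ increases with $N$, the assertion follows. □

## 6. Conclusion

The dual objective of [8] need not be d.c., even for a coercive program in three variables whose subtracted terms are squares. Along regular segments, its worst-case defect has order exactly $\log^3N$. The three factors have the same origins in the upper and the lower bound. One arises while the coefficient $c$ in (2) is nearly constant, one from its variation between $h$ and $2h$, and one from its approach to zero. With two separately dualized constraints, polynomial growth occurs.

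Our lower bound uses unequally spaced nodes, and we have not shown that the approximation estimate following Theorem 3.3 is sharp. The best exponent in Theorem 5.2 also remains open.
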